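# Faster Approximation Algorithms and Conditional Lower Bounds for k-Line Center

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $w^*$ be the least radius for which $k$ congruent cylinders cover a given set of $n$ points in $\mathbb R^d$, and let $0<\varepsilon\le 1/2$. We give a Las Vegas algorithm that finds a cover of radius at most $(1+\varepsilon)w^*$ in expected time
$$O(k^2dn)+\varepsilon^{-O(dk)}(k/\varepsilon)^{O(k\log k)}$$
on a real RAM, with absolute hidden constants. In the bound of Agarwal, Procopiuc, and Varadarajan, $n\log n$ is multiplied by a factor exponential in $d+k$, and the exponent of $1/\varepsilon$ is $O(dk(d+k))$. A second algorithm, intended for high dimensions, takes expected time $(k/\varepsilon)^{O(k^2+(k/\varepsilon)\log(1/\varepsilon))}\,dn$.

We also prove two lower bounds for $k\ge2$ under the Exponential Time Hypothesis. Time $(n/\varepsilon)^{\Omega(dk)}$ is necessary if $d\ge8$ and $dk$ exceeds an absolute constant, and an algorithm that is polynomial in $n$ and $d$ needs a factor $2^{\Omega(k/\varepsilon)}$. In these ranges, our first exponent of $1/\varepsilon$ is optimal up to a constant factor when $d\ge\log k$, and the second exponent is optimal up to logarithmic factors when $\varepsilon\le 1/k$.

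## 1 Introduction

**Problem statement and motivation.** The input of the *$k$-line center* problem is a set $P$ of $n$ points in $\mathbb R^d$. The task is to choose $k$ lines that minimize the largest distance from a point of $P$ to its nearest line. We write $w^*$ for the optimum and seek a solution of value at most $(1+\varepsilon)w^*$.

This is a basic form of projective clustering, in which each cluster may extend in its own direction. Every approximation algorithm must recognize the case $w^*=0$, which is NP-hard even in the plane [16]. A superpolynomial dependence on the parameters is therefore expected. We ask how large it has to be, and whether it can be separated from the dependence on $n$.

**Previous results.** Agarwal, Procopiuc, and Varadarajan [2] proved that $P$ has a *certificate* of size $\mu=k^{O(k)}/\varepsilon^{O(d+k)}$: a subset such that any $k$ congruent cylinders covering it also cover $P$ once their radius grows by a factor $1+\varepsilon$. By iterated reweighting they obtained the expected running time
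$$O\big(\mu\, n\log n+\mu(\mu\log\mu)^{2dk}\log n\big).$$
We know of no substantially better published bound for general $k$ and arbitrary real inputs. For one cylinder in fixed dimension, linear time is achievable [8]. For $k=d=2$, Chung, Maheshwari, and Smid [9] recently improved on [3] and reached $O(n+\varepsilon^{-3}\log(1/\varepsilon))$.

In high dimensions, Har-Peled and Varadarajan gave a running time of $dn^{\mathrm{poly}(k,1/\varepsilon)}$ for general $k$ [13], and of $2^{O(\varepsilon^{-3}\log^2(1/\varepsilon))}dn$ for $k=1$ [14]. Panigrahy [17] improved the latter to $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}dn$. Whether $w^*=0$ can be decided in time $O(k/\log k)^k\,n^{O(1)}$ [1].

The Exponential Time Hypothesis (ETH) is known to imply lower bounds for several related exact problems. These are $n^{\Omega(d)}$ for one cylinder [12] and for two balls [7], and $n^{\Omega(k)}$ for fitting $k$ lines in the plane under the sum of squared distances [6].

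**Our results and techniques.** Our main result, Theorem 4.5, is a $(1+\varepsilon)$-approximation in expected time
$$O(k^2dn)+\varepsilon^{-O(dk)}(k/\varepsilon)^{O(k\log k)}.$$
Compared with [2], the factor $\log n$ disappears, and the coefficient of $n$ becomes polynomial and independent of $\varepsilon$. The exponent of $1/\varepsilon$ drops from $O(dk(d+k))$ to $O(k(d+\log k))$. For fixed $d$ and $\varepsilon$, the dependence on $k$ drops from $2^{O(k^2\log k)}$ to $2^{O(k\log^2k)}$. We do not improve the specialized bounds of [8, 9].

A quickly computed certificate does not suffice for this. Its size is exponential in $k$, so guessing even two of its points per cluster gives an exponent quadratic in $k$. Instead we repeatedly select an uncovered point and guess its cluster, as Bădoiu, Har-Peled, and Indyk [5] do for $k$-center. The difficulty with lines is that two points determine an axis only at the scale of their own distance. The axis may therefore have to be estimated again at many larger scales. Our main new ingredient, Lemma 4.1, is a selection rule under which this happens only $O(\log k)$ times per cluster. Moreover, all but four of the guesses for a cluster can be confined to a three-dimensional flat.

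Theorem 5.2 gives a bound with no dependence on $d$ in the exponent. For each fixed $k$ it is $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}dn$, which improves on [17] already for $k=1$. Theorem 6.2 gives the lower bounds stated in the abstract.

Section 2 fixes notation and Section 3 constructs certificates. Sections 4 and 5 describe the algorithms, and Section 6 proves the lower bounds.

## 2 Preliminaries

Our algorithms run on a real RAM with square roots and the floor function. We assume $0<\varepsilon\le1/2$ and put $\log x=\max\{1,\log_2x\}$. A set of lines *covers $X$ within $r$* if the cylinders of radius $r$ about them cover $X$. Let $w^*(X)$ be the least such $r$ for $k$ lines, so that $w^*=w^*(P)$.

**Definition 2.1** For the purpose of analysis, fix optimal lines $\ell_1,\dots,\ell_k$ for $X$ and assign each point to a nearest one. The points assigned to $\ell_j$ form the *cluster* $C_j$. The *foot* $\bar p$ of $p\in C_j$ is its orthogonal projection onto $\ell_j$. We write $\Delta_j$ for the length of the shortest segment containing all feet of $C_j$.

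If $|a-a'|\le\eta$ and $|b-b'|\le\eta$, then for every real $t$,
$$\big|\,(a+t(b-a))-(a'+t(b'-a'))\,\big|\le(|1-t|+|t|)\,\eta\le(1+2|t|)\,\eta. \tag{1}$$
In particular:

($*$) If $a,b,p$ belong to one cluster and $\bar p$ lies between $\bar a$ and $\bar b$, then $p$ is within $2w^*(X)$ of the segment $ab$.

Consider a ball of radius $r$ in an $m$-dimensional flat, and let $0<\alpha<1$. Round the coordinates of its points, taken relative to the center, toward zero to multiples of $\alpha r/\sqrt m$. Each point moves by at most $\alpha r$, and a volume comparison shows that only $(2/\alpha)^{O(m)}$ points result. We call them the *$\alpha$-grid* of the ball.

**Lemma 2.2** *Suppose that $\lambda_1,\dots,\lambda_k$ cover $X$ within $R$ and that $w\ge w^*(X)$. For each cluster $C_j$ there are two of these lines, possibly equal, with the following property. If a flat $F$ contains both, and $p,q\in C_j$ satisfy $|\bar p-\bar q|\le\alpha\Delta_j$, then the component of $\bar p-\bar q$ orthogonal to $F$ has length at most $2\alpha(R+w)$.*

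**Proof:** Each of the two extreme feet of $C_j$ is within $R+w$ of some $\lambda_i$. Choose these two lines. The difference of the extreme feet then has an orthogonal component of length at most $2(R+w)$. The vector $\bar p-\bar q$ is that difference times a scalar of absolute value at most $\alpha$. □

## 3 Computing Small Certificates

This section combines known ideas to shrink the input in $O(k^2dn)$ time, plus a term polylogarithmic in $n$. We begin with collinear points. The case $k=2$ of the next construction appears in [9], and related recursions appear in [2, 10].

**Lemma 3.1** *Let $X$ be a finite set of points on a line, given by their positions along it, and let $0<\delta\le1$. In time $O(k|X|+(4/\delta)^k)$ we can compute $Y\subseteq X$, with $|Y|\le(4/\delta)^k$, such that any $k$ lines in $\mathbb R^d$ covering $Y$ within $\rho$ cover $X$ within $(1+2\delta)\rho$.*

**Proof:** If $k=1$ or $|X|=1$, return the extreme points. This is correct by convexity. Otherwise divide the span of $X$, of length $\Delta$, into $m=\lceil1+2/\delta\rceil\le4/\delta$ equal buckets. Recurse with parameter $k-1$ on each nonempty bucket and return the union. The result contains the extremes of $X$ and has at most $2m^{k-1}$ points. Each point takes part in one call per level, which gives the time bound.

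Suppose $k$ cylinders of radius $\rho$ cover $Y$, and fix a bucket. If some cylinder contains no point of $Y$ in this bucket, the induction hypothesis applies to the other $k-1$.

Otherwise, take an extreme point $e$ of $X$ whose distance from the bucket is at least $(\Delta-\Delta/m)/2\ge\Delta/(\delta m)$. A cylinder containing $e$ also contains a point $x$ of the bucket. Every point of the bucket equals $x+t(e-x)$ with $|t|\le\delta$. By (1), it is within $(1+2\delta)\rho$ of the axis of that cylinder. □

Next we find a small set of lines close to $P$, using the technique of sampling and discarding the nearest half; see [11].

**Lemma 3.2** *In time $O(k^2dn)$ we can compute $O(k^2\log^5n)$ lines and assign each point of $P$ to one of them so that, with probability at least $1/2$, every point is within $2w^*$ of its line.*

**Proof:** Let $P_1=P$. In round $i$, draw $s=16ki^2$ independent uniform samples from $P_i$. Take a line through each pair of samples, choosing it arbitrarily when the two coincide. Assign the $\lceil|P_i|/2\rceil$ points closest to these lines to their nearest line, and let $P_{i+1}$ be the rest. There are $O(\log n)$ rounds. With linear-time selection, the total time is $O(\sum_i 2^{-i}n\,k^2i^4d)=O(k^2dn)$.

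Call a point of $P_i$ *bad* if its foot is outside the convex hull of the feet of the samples from its own cluster. Among $s+1$ draws, at most $2k$ are bad with respect to the other $s$. By symmetry, the expected fraction of bad points is at most $2k/(s+1)$. By Markov's inequality, this fraction exceeds $1/2$ with probability at most $1/(4i^2)$. These probabilities sum to less than $1/2$. If the fraction is at most $1/2$ in every round, ($*$) gives the claim. □

Finally we move the points onto parallel copies of these lines, as in [2].

**Lemma 3.3** *Let $0<\delta\le1$. In time $O(k^2dn)+(2/\delta)^{O(d+k)}\log^5n$ we can compute $Q\subseteq P$, of size $(2/\delta)^{O(d+k)}\log^5n$, such that the following holds with probability at least $1/2$. Any $k$ lines covering $Q$ within $\rho$ cover $P$ within $(1+2\delta)\rho+8\delta w^*$. For $\delta=1$, both exponents $O(d+k)$ can be replaced by $O(k)$.*

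**Proof:** Apply Lemma 3.2, and let $r$ be the largest distance from a point to its line. Write each point as its projection onto its line plus an offset. Round the offset to the $\delta$-grid of the ball of radius $r$ about the origin. If $\delta=1$ or $r=0$, replace the offset by zero instead.

Each point moves by at most $\delta r$ and lands on one of $(2/\delta)^{O(d)}$ translates of its line, or on the line itself if $\delta=1$. Group the moved points by translate using radix sort, and apply Lemma 3.1 to each group. Let $Q$ contain one original point for each selected point.

Lines covering $Q$ within $\rho$ cover the selected points within $\rho+\delta r$. Hence they cover $P$ within $(1+2\delta)(\rho+\delta r)+\delta r\le(1+2\delta)\rho+4\delta r$. With probability at least $1/2$ we have $r\le2w^*$. □

## 4 The Algorithm

We first give the selection rule. In its application, $U$ is the set of uncovered points, and $A$ holds one point from each cluster met so far.

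**Lemma 4.1** *Let $U,A\subset\mathbb R^d$ be disjoint nonempty finite sets with $|A|\le k$. In time $O(d(|U|+k)\log k)$ we can find $q\in U$ such that the set*
$$\{\,|p-q| : p\in U,\ |p-q|\ge\operatorname{dist}(q,A)\,\}$$
*is covered by at most $\log_2(2k)$ intervals of the form $(y,64y]$.*

**Proof:** Choose any $c_0\in U$. Let $R_0$ be the largest distance from $c_0$ to a point of $U$, and let $A_0=A$. While $R_i>0$ and $A_i\ne\emptyset$, proceed as follows.

Take $c'\in U$ with $|c'-c_i|=R_i$. The open balls of radius $R_i/2$ about $c_i$ and $c'$ are disjoint, so one of them contains at most half of $A_i$. Let $c_{i+1}$ be its center, and let $A_{i+1}$ be the part of $A_i$ inside it. Let $R_{i+1}$ be the largest distance from $c_{i+1}$ to a point of $U$ that does not exceed $R_i/8$.

The process stops at an index $m\le\log_2(2k)$, and we return $q=c_m$. If $m=0$, then $U=\{q\}$ and there is nothing to prove, so let $m\ge1$. Summing a geometric series gives $|q-c_i|\le2R_i$ for every $i$.

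Let $p\in U$ and $x=|p-q|$. Then $x\le3R_0$, and
$$x\notin(4R_i,\ R_{i-1}/16]\qquad\text{for }1\le i\le m. \tag{2}$$
Indeed, a value of $x$ in this interval would give $R_i<|p-c_i|\le R_{i-1}/8$, contrary to the definition of $R_i$.

Now suppose $x\ge\operatorname{dist}(q,A)>0$. We claim that $x>R_{m-1}/16$. If $R_m=0$, this follows from (2). Otherwise $A_m=\emptyset$, so each $a\in A$ satisfies $|a-c_{i+1}|\ge R_i/2$ for some $i<m$. Then
$$|a-q|\ge R_i/2-2R_{i+1}\ge R_i/4\ge R_{m-1}/4,$$
and the claim follows again.

Let $i\le m-1$ be the least index with $x>R_i/16$. By (2), or by $x\le3R_0$ if $i=0$, we have $x\in(R_i/16,4R_i]$. These $m$ intervals prove the lemma. □

The following procedure takes a finite set $X$, a radius $w\ge0$, and an accuracy $0<\delta\le1$. It consumes a sequence of *hints*, which we will later enumerate. Initially $U=X$ and $A=\emptyset$. While $U\neq\emptyset$:

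1. Select $q\in U$ by Lemma 4.1, or arbitrarily if $A=\emptyset$.
2. Read a hint $(j,x)$, where $1\le j\le k$ and $x\in\mathbb R^d$. If $j$ has not occurred before, add $q$ to $A$ and set $a_j=x$. In either case, set $s_j=\{a_j+t(x-a_j):|t|\le2/\delta\}$.
3. Delete from $U$ the point $q$ and all points within $(1+5\delta)w$ of $s_j$.

At the end, the procedure outputs a line containing each segment $s_j$. A hint is *correct* if $q\in C_j$ and $|x-\bar q|\le\delta^2w$.

**Lemma 4.2** *If $w\ge w^*(X)$ and all hints are correct, then the procedure stops after at most $T=k(4+7\log_2(2k))$ iterations, and its output covers $X$ within $(1+15\delta)w$.*

**Proof:** Fix $j$. Let $q_0,q_1,\dots$ be the selected points whose hints name $j$, and put $\rho_i=|\bar q_i-\bar q_0|$. Let $I_i$ be the segment of $\ell_j$ consisting of the points within $2\rho_i/\delta$ of $\bar q_0$.

Just after $q_i$ is processed, (1) shows that the Hausdorff distance between $s_j$ and $I_i$ is at most $(1+4/\delta)\delta^2w\le5\delta w$. Every point of $C_j$ whose foot is in $I_i$ is therefore deleted. Hence
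$$\rho_{i+1}>(2/\delta)\rho_i, \tag{3}$$
and the segments $I_i$ are nested. Any point deleted in this iteration, whatever its cluster, is within $(1+10\delta)w$ of $I_i$. It is therefore within $(1+15\delta)w$ of the final $s_j$. This proves the covering claim.

To count the points $q_i$, note that $q_1$ survived the iteration of $q_0$. Thus
$$(1+5\delta)w<|q_1-a_j|\le w+\rho_1+\delta^2w.$$
So $\rho_1>4\delta w$, and (3) gives $\rho_2>8w$. For $i\ge4$ put $e_i=|q_i-q_2|$. We have $\rho_i>4\rho_2>32w$ and $\rho_i-\rho_2\le e_i\le\rho_i+\rho_2+2w$, so
$$\tfrac34\rho_i\le e_i\le\tfrac32\rho_i.$$

When $q_2$ was selected, all these points $q_i$ were in $U$, and $q_0$ was in $A$. Thus $\operatorname{dist}(q_2,A)\le\rho_2+2w\le e_i$. By Lemma 4.1, the numbers $e_i$ lie in at most $\log_2(2k)$ intervals $(y,64y]$. If $l\ge i+7$, then $e_l\ge96\rho_i\ge64e_i$. Each interval therefore accounts for at most seven indices. Adding $q_0,\dots,q_3$ and summing over $j$ gives the bound $T$. □

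**Lemma 4.3** *For a finite set $X\subset\mathbb R^d$ we can deterministically compute $k$ lines that cover $X$*

*(a) within $32w^*(X)$, in time $(2k)^{O(k\log k)}\,d\,|X|^{O(1)}$;*

*(b) within $(1+17\delta)w^*(X)$, for any $0<\delta\le1/100$, in time $\delta^{-O(dk)}(k/\delta)^{O(k\log k)}|X|^{O(1)}$.*

**Proof:** In both parts we try a list of radii and of hint sequences of length at most $T$. We evaluate every output on $X$ and keep the best.

(a) In each cluster, take a line through two distinct points with extreme feet, or any line through the point of a singleton cluster. By ($*$), the largest distance from a point to the line of its cluster lies in $[w^*(X),2w^*(X)]$. This distance is zero or is determined by three points of $X$. Try all $O(|X|^3)$ such values as $w$, with $\delta=1$.

For the right $w$, the hint $(j,q)$ is correct whenever $q\in C_j$. Hence $k^T$ hint sequences suffice, and Lemma 4.2 gives radius at most $16w\le32w^*(X)$.

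(b) Let $\lambda_1,\dots,\lambda_k$ be the lines from (a), and let $R$ be their covering radius. We may assume $R>0$. Among the first $O(1/\delta)$ values $w=(1+\delta)^iR/32$, $i\ge0$, one lies in $[w^*(X),(1+\delta)w^*(X)]$. Consider that value. For each $j$, guess the two lines of Lemma 2.2 and let $F_j$ be their affine hull, which has dimension at most three. There are at most $k^{2k}$ guesses.

We use two kinds of hints.

- In a *full* hint, $x$ belongs to the $(\delta^2/3)$-grid of the ball of radius $w$ about $q$. There are $\delta^{-O(d)}$ choices, and one is within $\delta^2w/3$ of $\bar q$.
- In a *flat* hint, $x-a_j$ is parallel to $F_j$. The projection of $x$ onto $F_j$ belongs to the $(\delta^2/3)$-grid of the ball of radius $w$, within $F_j$, about the projection of $q$. There are $\delta^{-O(1)}$ choices.

With the notation of Lemma 4.2, use the best full hint for $q_0$. Suppose that $i\ge1$ and $\rho_i\le\delta^2\Delta_j/200$. Since $R\le32w$, Lemma 2.2 bounds the component of $\bar q_i-\bar q_0$ orthogonal to $F_j$ by $66\delta^2w/200\le\delta^2w/3$. The error in $a_j$ and the grid error add at most $\delta^2w/3$ each. So some flat hint for $q_i$ is correct.

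By (3), at most three indices satisfy $\delta^2\Delta_j/200<\rho_i\le\Delta_j$, because $(2/\delta)^3>200/\delta^2$. Thus some correct sequence contains at most $4k$ full hints. The number of sequences with this property is $(k/\delta)^{O(T)}\delta^{-O(dk)}$. The resulting radius is at most $(1+15\delta)(1+\delta)w^*(X)\le(1+17\delta)w^*(X)$. □

We now apply Lemma 4.3 to the set $Q$ of Lemma 3.3. To remove the logarithms we use the inequality $f\log^{c}n\le f^2+\log^{2c}n=f^2+O(n)$, valid for every absolute constant $c$. Taking $\delta=1$ and using part (a) gives radius at most $3\cdot32w^*+8w^*$, and so we obtain the following.

**Corollary 4.4** *In time $O(k^2dn)+(2k)^{O(k\log k)}d$ we can compute $k$ lines that, with probability at least $1/2$, cover $P$ within $104w^*$.*

For a $(1+\varepsilon)$-approximation, take $\delta=\varepsilon/100$, compute $Q$, and apply part (b) to it. Let $\rho$ and $R$ be the covering radii of the resulting lines for $Q$ and for $P$, respectively. Accept if
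$$R\le(1+\varepsilon)\,\rho/(1+17\delta),$$
and otherwise start again.

An accepted solution is always good enough, since $\rho/(1+17\delta)\le w^*(Q)\le w^*$. When the event of Lemma 3.3 occurs, we have $R\le(1+2\delta)\rho+8\delta R$. The test then succeeds, because $(1+2\delta)(1+17\delta)\le(1-8\delta)(1+100\delta)$. The expected number of trials is thus at most two. This proves our main theorem.

**Theorem 4.5** *Let $P$ be a set of $n$ points in $\mathbb R^d$, let $k\ge1$, and let $0<\varepsilon\le1/2$. A Las Vegas algorithm computes $k$ cylinders of radius at most $(1+\varepsilon)w^*$ covering $P$ in expected time*
$$O(k^2dn)+\varepsilon^{-O(dk)}(k/\varepsilon)^{O(k\log k)},$$
*where all hidden constants are absolute.*

## 5 The Algorithm in High Dimensions

When $d$ is large we cannot afford any full hint. Instead, as in [14, 17], we maintain a tentative axis for each cluster and correct it whenever it misses a point. We analyze the corrections with the determinant potential from online regression [4].

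In the next lemma, a *learner* is a deterministic procedure that receives points of one cluster, one at a time, and maintains a line. Each point after the first is at distance more than $1+\varepsilon$ from the current line. With each point, the learner receives one item of *advice* from a list that it can compute itself.

**Lemma 5.1** *Suppose that $w^*\le1$ and that given lines $\lambda_1,\dots,\lambda_k$ cover $P$ within $200$. There is a learner, with advice lists of size $(k/\varepsilon)^{O(1)}$, that under suitable advice receives at most $M=k+O(\varepsilon^{-1}\log(1/\varepsilon))$ points. Each update takes time $(k/\varepsilon)^{O(1)}d$.*

**Proof:** Let $\delta=c\varepsilon$ for a sufficiently small absolute constant $c>0$. Let $\ell$ be the axis of the cluster and $\Delta$ the length spanned by its feet. Let $a$ be the first point received, and put $\rho(p)=|\bar p-\bar a|$.

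Let $\lambda$ be the line $\lambda_i$ that makes the smallest angle with $\ell$, and let $\theta$ be the sine of this angle. The first advice names $\lambda$ and the two lines of Lemma 2.2. Their affine hull $F$ has dimension at most five. We write points as $p=(p',p'')\in F\times F^\perp$. For any received point $q$, advice can specify a point of $F$ within $\delta^3$ of $\bar q'$, using the $\delta^3$-grid of the unit ball about $q'$ in $F$. Let $x_0$ be such a point for $a$.

*First phase.* This phase lasts as long as the points received after $a$ satisfy $\rho(q)<\delta\Delta$. The learner's line is $h\times\{g\}$, where $h$ is a line in $F$ and $g\in F^\perp$. Initially $h$ passes through $x_0$ parallel to $\lambda$, and $g=a''$. Advice announces the end of the phase, and also which of the following two types each point has.

*Type A:* $\operatorname{dist}(\bar q',h)>\delta$. Advice gives $x\in F$ within $\delta^3$ of $\bar q'$, and $h$ becomes a line through $x_0$ and $x$.

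By (1), the new $h$ passes within $\delta$ of $\bar p'$ whenever $\rho(p)\le\rho(q)/(3\delta^2)$. So $\rho$ grows by a factor of more than $1/(3\delta^2)\ge2$ from one point of type A to the next. The initial $h$ passes within $\delta^3+\theta\rho(p)$ of $\bar p'$. Hence the first point of type A has $\theta\rho>\delta/2$, and every later one has $\theta\rho>1/(6\delta)$.

Suppose that two of these later points, $p$ and $q$ with $\rho(p)\ge2\rho(q)$, are within $200$ of the same $\lambda_i$. Their feet are within $201$ of $\lambda_i$ and at least $\rho(p)/2$ apart. The sine of the angle between $\ell$ and $\lambda_i$ is then at most $804/\rho(p)$. This gives $\theta\rho(p)\le804$, a contradiction for small $c$. Thus there are at most $k+1$ points of type A.

*Type B:* $\operatorname{dist}(\bar q',h)\le\delta$. The vector $g$ becomes the mean of $a''$ and the components $q''$ of all points of type B so far.

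Before this update we have
$$(|q'-\bar q'|+\delta)^2+|q''-g|^2>(1+\varepsilon)^2,\qquad |q'-\bar q'|^2+|q''-\bar q''|^2\le1.$$
Lemma 2.2 gives $|\bar q''-\bar a''|\le402\delta$. For small $c$, these three inequalities imply
$$|q''-g|^2\ge|q''-\bar a''|^2+\varepsilon.$$
All the averaged vectors lie within $2$ of $\bar a''$, so $|q''-g|\le4$.

Let $V_m$ be the sum of squared deviations from the mean after $m$ points of type B. The $m$th point increases this sum by
$$\frac m{m+1}|q''-g|^2\ge|q''-\bar a''|^2+\varepsilon-\frac{16}{m+1}.$$
Since the mean minimizes the sum of squared distances, $V_m\le1+\sum|q''-\bar a''|^2$, where the sum runs over these $m$ points. Therefore $\varepsilon m\le1+16\ln(m+1)$, and $m=O(\varepsilon^{-1}\log(1/\varepsilon))$.

*Second phase.* Let $b$ be the first point after $a$ with $\rho(b)\ge\delta\Delta$. Every foot of the cluster equals $\bar a+t(\bar b-\bar a)$ for some $|t|\le1/\delta$. For each later point $q$, advice gives this parameter, rounded toward zero to a multiple of $\delta/(|a-b|+2)$. By (1), the rounded value $t$ satisfies
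$$|q-\bar a-t(\bar b-\bar a)|\le1+\delta,\qquad |q-a-t(b-a)|\le5/\delta.$$
Only $O(\delta^{-2})$ multiples in $[-1/\delta,1/\delta]$ satisfy the second inequality. This is immediate if $|a-b|\le1$. Otherwise they lie in an interval of length at most $10/(\delta|a-b|)$ and are at least $\delta/(3|a-b|)$ apart. These multiples form the advice list.

The learner fits a map $t\mapsto\alpha+t\beta$, with $\alpha,\beta\in\mathbb R^d$, by least squares to $(0,a)$, $(1,b)$, and the later pairs $(t,q)$. Its line is one that contains the image of this map.

After $m$ later points, let $E_m$ be the residual sum of squares, and let $\Gamma_m=\sum(1,t)^{\mathsf T}(1,t)$, summed over all $m+2$ pairs. Then $E_0=0$, $\det\Gamma_0=1$, and $\det\Gamma_m\le(m+2)^2/\delta^2$. The rank-one update formula for least squares, applied to each coordinate, gives
$$E_m-E_{m-1}=|q-\alpha-t\beta|^2\,\frac{\det\Gamma_{m-1}}{\det\Gamma_m},$$
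where $(\alpha,\beta)$ is the fit before the update. Here $|q-\alpha-t\beta|>1+\varepsilon$. Summing, and applying $y\ge1+\ln y$ to the determinant ratios, we obtain
$$(1+\varepsilon)^2\Big(m-2\ln\frac{m+2}\delta\Big)\le E_m\le(m+2)(1+\delta)^2.$$
The upper bound comes from the fit $(\bar a,\bar b-\bar a)$. Hence $m=O(\varepsilon^{-1}\log(1/\varepsilon))$ in this phase too. □

To test a radius $w>0$, scale so that $w=1$ and run $k$ learners. While some point of $P$ is farther than $1+\varepsilon$ from all current lines, take one such point. Branch over the learner that receives it and over the advice, and cut off the search at depth $kM$. Suppose $w\ge w^*$ and the given lines cover $P$ within $200w$. Then, by Lemma 5.1, the branch that follows the optimal clusters with suitable advice finds a cover of radius $(1+\varepsilon)w$. The test takes time $(k/\varepsilon)^{O(kM)}dn$.

Obtain the lines $\lambda_i$ from Corollary 4.4, and let $R$ be their covering radius. If $R=0$ we are done. Otherwise test $w_i=(1+\varepsilon)^iR/200$ for $i=0,1,\dots$ until a test succeeds, which takes $O(1/\varepsilon)$ tests.

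If the first success has $i\ge1$, then $w_{i-1}<w^*$, so the cover has radius at most $(1+\varepsilon)^2w^*$. If it has $i=0$, then $R>104w^*$, and we start again. This happens with probability at most $1/2$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the following result.

**Theorem 5.2** *For all $k,d\ge1$ and $0<\varepsilon\le1/2$, a Las Vegas algorithm computes $k$ cylinders of radius at most $(1+\varepsilon)w^*$ covering $P$ in expected time $(k/\varepsilon)^{O(k^2+(k/\varepsilon)\log(1/\varepsilon))}\,dn$.*

## 6 Lower Bounds

In this section we count bit operations. ETH implies that, for some $s>0$, 3-colorability of $\nu$-vertex graphs cannot be decided in time $O(2^{s\nu})$ [15]. For randomized algorithms we assume the randomized form of ETH.

Our reduction uses distant points to force the axes into rows and columns, as Bentert et al. [6] do in the plane. As in [7, 12], each discrete choice is stored in a pair of coordinates. Making every cylinder store $\Omega(d)$ choices yields the product $dk$.

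**Lemma 6.1** *Let $k\ge2$ and $D,b\ge1$ be integers, and put $\kappa=\lfloor k/2\rfloor$ and $N=3^b$. Given a graph with at most $\kappa Db$ vertices, we can construct, in time $(kDN)^{O(1)}$, a set of $O((kDN)^2)$ points in $\mathbb R^{4D+4}$ with $O(\log(kDN))$-bit coordinates. For a suitable $\varepsilon=\Theta(1/(DN^{14}))$, a $(1+\varepsilon)$-approximate $k$-line center of this set decides whether the graph is 3-colorable.*

**Proof:** *From colorings to clauses.* Split the vertices into $\kappa D$ groups of size $b$, adding isolated vertices if necessary. Number the colorings of each group from $1$ to $N$. A group $v$ has two *left* variables $x_v,\hat x_v$ and two *right* variables $y_v,\hat y_v$. If $v$ receives coloring $a$, their intended values are $x_v=y_v=a$ and $\hat x_v=\hat y_v=a^2$.

We require $1\le x_v\le N$, and for $a=0,\dots,N$ we impose the clauses
$$\begin{array}{ll}
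\text{(i)}\ \ x_v\le a\ \text{ or }\ y_v\ge a+1, &\qquad \text{(ii)}\ \ x_v\ge a+1\ \text{ or }\ y_v\le a,\\
\text{(iii)}\ \ \hat x_v\le a^2\ \text{ or }\ y_v\ge a+1, &\qquad \text{(iv)}\ \ x_v\ge a+1\ \text{ or }\ \hat y_v\le a^2.
\end{array}$$
Whenever coloring $a$ of $v$ and coloring $a'$ of $v'$ give equal colors to the ends of an edge, where $v=v'$ is allowed, we add
$$\text{(v)}\ \ \hat x_v-2ax_v+a^2\ge1\ \text{ or }\ \hat y_{v'}-2a'y_{v'}+a'^2\ge1.$$
The intended values of a proper coloring satisfy all these conditions.

Conversely, suppose the conditions hold with every inequality relaxed by $\tau=1/(10N)$. For a group $v$, let $a\in\{1,\dots,N\}$ be least with $x_v\le a+\tau$. Then $x_v>a-1+\tau$. Clauses (i) and (ii) for $a-1$ give $y_v\ge a-\tau$ and then $x_v\ge a-\tau$. Clause (ii) for $a$ gives $y_v\le a+\tau$. Clauses (iii) and (iv) for $a$ give $\hat x_v,\hat y_v\le a^2+\tau$. Hence
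$$\hat x_v-2ax_v+a^2\le(2N+1)\tau<1-\tau,$$
and likewise for the right variables. By (v), these values $a$ form a proper coloring.

*From clauses to tests.* Distribute the groups among $\kappa$ *rows*, $D$ to a row, and likewise among $\kappa$ *columns*. Split $\mathbb R^{4D+2}$ into a left and a right block of $2D+1$ coordinates each. Every row and column holds a vector $z\in\mathbb R^{4D+2}$. The intended vector of a row has its $2D$ left variables and the constant $1$ in the left block, and zeros in the right block. Columns are treated symmetrically. Intended vectors satisfy $|z|^2\le2DN^4$.

A *test* is an inequality $\langle u,z\rangle\ge\theta$. Each row and column has *private* tests, each on a single coordinate. They fix its constant coordinate to $1$ and its opposite block to $0$, and for rows they also impose $1\le x_v\le N$.

Each clause has the form "$f\ge0$ or $g\ge0$", with $f$ affine in the variables of one row and $g$ affine in those of one column. Concatenate the coefficients of $f$ and $g$ into a vector $u$. The test $\langle u,z\rangle\ge0$ is *shared*: that row or that column must pass it. The vector $u$ has at most three nonzero entries in each block, each of absolute value at most $N^2$. Thus all tests have $1\le|u|\le3N^2$ and $|\theta|\le N$.

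Suppose all tests are passed up to an error $\sigma=1/(50N^3)$. A shared test involves at most four coordinates that the private tests of the passing vector fix. Its clause therefore holds up to an error $(1+4N^2)\sigma\le\tau$, and the graph is 3-colorable.

*From tests to distances.* Put $\eta=1/(600DN^9)$ and $\gamma=\eta/(150N^5)$. Represent a test by the point $\pi=(1+\eta\theta/|u|)\,u/|u|$. The component of $\pi-\eta z$ along $u$ is $1+\eta(\theta-\langle u,z\rangle)/|u|$. This has two consequences.

- If $|\pi-\eta z|\le1+\gamma$, then $z$ passes the test up to an error $3N^2\gamma/\eta=\sigma$.
- If an intended vector $z$ passes the test, this component lies in $[0,1]$. Then $|\pi-\eta z|^2\le1+\eta^2|z|^2\le1+\gamma/2$, so $|\pi-\eta z|\le1+\gamma/4$.

*The point set.* If $k$ is odd, add a row with no tests and with intended vector $0$. Number the rows and the columns from $1$. Let $S=10k$, and let $\Lambda$ be the least multiple of $S$ that is at least $144k^2/\gamma$. In $\mathbb R^2\times\mathbb R^{4D+2}$ place the following points:

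- $(jS,iS,\pi)$ for each test shared by row $i$ and column $j$;
- $(0,iS,\pi)$ for each private test of row $i$, and $(jS,0,\pi)$ for each private test of column $j$;
- *guards* $(m\Lambda,iS,0)$ for each row $i$ and $(jS,m\Lambda,0)$ for each column $j$, where $m=1,\dots,k+1$.

If the graph is 3-colorable, take the line $\{(t,iS,\eta z):t\in\mathbb R\}$ for row $i$ and the line $\{(jS,t,\eta z):t\in\mathbb R\}$ for column $j$, each with its intended vector $z$. These lines show that $w^*\le1+\gamma/4$.

Conversely, suppose $k$ cylinders of radius $1+\gamma/2\le2$ cover the set. For each row $i$, some cylinder contains two of its guards. Its axis can be written as $t\mapsto(t,iS,0)+o(t)$, where $o$ is an affine map of norm at most $2$ at the parameters of these guards. So $o$ is $(4/\Lambda)$-Lipschitz, and $|o(t)|\le2+4(k+1)\le7k$ on $[0,(k+1)\Lambda]$.

Let $(t_0,y,\pi)$ be an input point in this cylinder, and let $t$ be the parameter of its nearest point on the axis. Then
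$$|t-t_0|\le2+|o(t)|\le2+7k+|t-t_0|/2.$$
Hence $|t-t_0|\le16k$ and $|o(t)|\le8k$, so $|y-iS|\le2+8k<S$. Since $y$ is a multiple of $S$, it equals $iS$. The symmetric statement holds for columns.

It follows that the $k$ rows and columns receive distinct cylinders, and these are all the cylinders. Each test point is therefore covered by the cylinder of a row or column to which its test belongs.

Define the vector $z$ of a row or column by letting $\eta z$ be the last $4D+2$ coordinates of its $o(0)$. For a test point we have $|t|\le kS+16k\le18k^2$, so $|o(t)-o(0)|\le\gamma/2$. Thus $|\pi-\eta z|\le1+\gamma$ for every test point in its cylinder. All tests are passed up to an error $\sigma$, and the graph is 3-colorable.

Finally, round the coordinates so that each point moves by at most $\gamma/32$. The optimum is then at most $1+9\gamma/32$ if the graph is 3-colorable, and at least $1+15\gamma/32$ otherwise. The choice $\varepsilon=\gamma/8$ separates the two cases. □

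**Theorem 6.2** *Assume ETH. There is an absolute constant $c>0$ such that the following hold for $(1+\varepsilon)$-approximate $k$-line center, even on inputs with $O(\log(n/\varepsilon))$-bit coordinates.*

*(a) For any fixed $k\ge2$ and $d\ge8$ with $dk\ge1/c$, no algorithm runs in time $O((n/\varepsilon)^{cdk})$.*

*(b) For any fixed $k\ge2$, with $d$ part of the input, no algorithm runs in time $2^{ck/\varepsilon}(dn)^{O(1)}$.*

**Proof:** Let the graph have $\nu$ vertices.

For (a), apply Lemma 6.1 with $D=\lfloor d/4\rfloor-1\ge d/12$ and $b=\lceil\nu/(\kappa D)\rceil\le36\nu/(dk)+1$. Pad the points with zeros to dimension $d$, which does not change the optimum. Since $k$ and $d$ are fixed, $n/\varepsilon=O(3^{16b})$. Together with the reduction, the algorithm would decide 3-colorability in time $2^{O(c\nu+\nu/(dk))}=2^{O(c\nu)}$.

For (b), take $b=1$ and $D=\lceil\nu/\kappa\rceil$. Then $k/\varepsilon=O(\nu+k)$, and $n$ and $d$ are polynomial in $\nu$. The total time is again $2^{O(c\nu)}$.

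In both cases the constant in the exponent is absolute, so a small enough $c$ contradicts ETH. □

Two gaps remain. When $d$ is much smaller than $\log k$, we do not know whether the term $k\log k$ in the exponent of Theorem 4.5 is needed. When $k$ is much larger than $1/\varepsilon$, the same question applies to the term $k^2$ in Theorem 5.2.

## References

[1] P. Afshani, E. Berglin, I. van Duijn, and J. S. Nielsen. Applications of incidence bounds in point covering problems. In *Proc. 32nd Sympos. Comput. Geom.*, 2016.

[2] P. K. Agarwal, C. M. Procopiuc, and K. R. Varadarajan. Approximation algorithms for k-line center. Manuscript, April 2002. Journal version in *Algorithmica*, 42:221–230, 2005.

[3] P. K. Agarwal, C. M. Procopiuc, and K. R. Varadarajan. A $(1+\varepsilon)$-approximation algorithm for 2-line-center. *Comput. Geom.*, 26:119–128, 2003.

[4] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43:211–246, 2001.

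[5] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proc. 34th ACM Sympos. Theory Comput.*, pages 250–257, 2002.

[6] M. Bentert, F. V. Fomin, P. A. Golovach, S. Saha, S. Seetharaman, K. Simonov, and A. Upasana. Line cover and related problems. In *Proc. STACS*, 2026. arXiv:2512.17268.

[7] S. Cabello, P. Giannopoulos, C. Knauer, D. Marx, and G. Rote. Geometric clustering: fixed-parameter tractability and lower bounds with respect to the dimension. *ACM Trans. Algorithms*, 7(4), 2011.

[8] T. M. Chan. Approximating the diameter, width, smallest enclosing cylinder, and minimum-width annulus. In *Proc. 16th ACM Sympos. Comput. Geom.*, pages 300–309, 2000.

[9] C. Chung, A. Maheshwari, and M. Smid. Linear-time $(1+\varepsilon)$-approximation algorithms for two-line-center problems. arXiv:2601.03516, 2026.

[10] M. Edwards and K. Varadarajan. No coreset, no cry: II. In *Proc. FSTTCS*, pages 107–115, 2005.

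[11] D. Feldman, A. Fiat, D. Segev, and M. Sharir. Bi-criteria linear-time approximations for generalized k-mean/median/center. In *Proc. 23rd ACM Sympos. Comput. Geom.*, 2007.

[12] P. Giannopoulos, C. Knauer, and G. Rote. The parameterized complexity of some geometric problems in unbounded dimension. In *Proc. IWPEC*, pages 198–209, 2009.

[13] S. Har-Peled and K. R. Varadarajan. Projective clustering in high dimensions using core-sets. In *Proc. 18th ACM Sympos. Comput. Geom.*, pages 312–318, 2002.

[14] S. Har-Peled and K. R. Varadarajan. High-dimensional shape fitting in linear time. In *Proc. 19th ACM Sympos. Comput. Geom.*, pages 39–47, 2003.

[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63:512–530, 2001.

[16] N. Megiddo and A. Tamir. On the complexity of locating linear facilities in the plane. *Oper. Res. Lett.*, 1:194–197, 1982.

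[17] R. Panigrahy. Minimum enclosing polytope in high dimensions. arXiv:cs/0407020, 2004.
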